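# A Short Proof of Low Sensitivity Interpolation by Networks With One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Martin showed that a network with $m$ hidden sigmoidal neurons can pass through $m+1$ data points with arbitrarily small derivative at each of them, provided the sigmoid and certain auxiliary functions satisfy three asymptotic conditions. We obtain his exact and approximate interpolation theorems together, under weaker hypotheses, from one telescoping sum. The auxiliary functions turn out to be unnecessary for low sensitivity. If the sigmoid $S$ is differentiable and $tS'(t)\to0$ as $|t|\to\infty$, as Martin's conditions imply, then fixed thresholds between the projected inputs suffice. Thresholds chosen by the mean value theorem extend the low sensitivity result to every nondecreasing differentiable sigmoid.

## 1. INTRODUCTION

This paper concerns networks with one hidden layer that reproduce a finite set of input-output pairs and have a small derivative at each input. Martin (Reference 1) constructed such networks with $m$ hidden neurons for $m+1$ pairs, in any input and output dimensions, under conditions recalled in Remark 2.1. His main results are a formula for the limiting derivatives of an exact interpolant (his Theorem 3.2), the resulting existence of exact interpolants with low sensitivity (his Corollary 3.1), and an approximate version with explicit output weights (his Theorem 4.1). Section 3 proves all three by elementary calculus and linear algebra.

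Two changes account for the simplification. The first is to start with the approximate network, whose values telescope in the limit. The linear map from its targets to its actual outputs therefore tends to the identity, so the exact interpolant is the same network with slightly corrected targets. This one argument replaces two separate ones in Reference 1: an induction and an entrywise analysis of a difference matrix for the exact theorem, and two technical lemmas for the approximate theorem.

The second change is in the biases. In Reference 1 each threshold approaches a data point as the weights grow. Its speed is governed by an auxiliary function, which is found by inverting $S'$ and is then checked with a further lemma and a growth estimate for the particular sigmoid. For low sensitivity we leave each threshold midway between two data points, and the verification takes one line whenever $tS'(t)\to0$ as $|t|\to\infty$.

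Several ingredients are old. We retain Martin's projection onto a line, his formula for the approximate network, and his use of a matrix that is invertible in the limit. Replacing step functions by steep sigmoids is standard (see Sontag, Reference 2). Llanas and Sainz (Reference 3) and Cao, Lin, and Xu (Reference 4) compare exact and approximate sigmoidal interpolants. Deducing interpolation from approximation is also familiar (Reference 5, Theorem 5.1; Reference 6, Section 9.1), as are midpoint thresholds (for example, Reference 7). Tjoa and Guan (Reference 8) observe that a steep triangular construction becomes nearly constant around each sample. Martin's is the only earlier proof of the derivative theorems that we know of, and it is our point of comparison.

Section 2 states the results and Section 3 proves them. Section 4 recovers Martin's error estimates and revisits one of his examples. The Appendix compares hypotheses and treats nonzero limiting derivatives. Neither Section 4 nor the Appendix is used in the main proofs.

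## 2. NOTATION AND MAIN RESULTS

By a *sigmoid* we mean a differentiable function $S:\mathbf R\to\mathbf R$ with $S(t)\to\pm1$ as $t\to\pm\infty$. Fix data
$$\Omega=\{(x_j,y_j)\in\mathbf R^n\times\mathbf R^\ell:0\le j\le m\}$$
with distinct inputs $x_j$. Fix also a row vector $v$ for which the numbers $u_j=vx_j$ are distinct, and label the data so that
$$u_0<u_1<\dots<u_m .$$
One may take $v=(1,s,\dots,s^{n-1})$ for all but finitely many $s$, since $v(x_i-x_j)$ is then a nonzero polynomial in $s$ whenever $i\ne j$.

The biases are described by functions $A_k:(t_k,\infty)\to\mathbf R$ $(1\le k\le m)$, which we call *offsets*. For $w$ in $X=\prod_{k=1}^m(t_k,\infty)$, the $k$th neuron receives the input
$$L_k(x)=w_k(vx-u_k)+A_k(w_k),$$
and the networks with this hidden layer are the maps
$$x\mapsto\alpha_0+\sum_{k=1}^m\alpha_kS(L_k(x))\qquad(\alpha_0,\dots,\alpha_m\in\mathbf R^\ell).\tag{2.1}$$

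Let $G$ be the set of $w\in X$ for which exactly one choice of $\alpha_0,\dots,\alpha_m$ sends every $x_j$ to $y_j$, and let $F_w$ be the resulting network. For every $w\in X$, put
$$T_w(x)=y_0+\frac12\sum_{k=1}^m(y_k-y_{k-1})\,[S(L_k(x))-S(L_k(x_0))].\tag{2.2}$$
These are the objects called $G$, $F_w$, and $T_w$ in Reference 1. We write $w\to\infty$ when $\min_k w_k\to\infty$; no relation among the components is assumed.

**Theorem 2.1. (Exact and Approximate Interpolation With Derivative Control).** Let $S$ be a sigmoid and let $r_1,\dots,r_m$ be real numbers. Suppose that for $1\le k\le m$ and $0\le j\le m$, as $w_k\to\infty$,
$$L_k(x_j)\to\begin{cases}+\infty&\text{if }j\ge k\\-\infty&\text{if }j<k,\end{cases}\tag{2.3}$$
$$w_kS'(L_k(x_j))\to\begin{cases}r_k&\text{if }j=k\\0&\text{if }j\ne k.\end{cases}\tag{2.4}$$
Then $G$ contains $(c,\infty)^m$ for some $c$, and $G$ is open if the offsets are continuous. Moreover, $T_w(x_j)\to y_j$ as $w\to\infty$ for every $j$, and
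$$\lim_{w\to\infty}F_w'(x_j)=\lim_{w\to\infty}T_w'(x_j)=D_j,$$
where $D_0=0$ and $D_j=\frac12r_j(y_j-y_{j-1})v$ for $1\le j\le m$.

**Remark 2.1.** Martin takes $S$ with values in $(-1,1)$, numbers $r_k\ge0$, and positive continuous offsets satisfying the following conditions as $t\to\infty$ (his Conditions 3.3, 3.9, and 3.10):

- (M1) $at+A_k(t)$ tends to $+\infty$ for every $a\ge0$ and to $-\infty$ for every $a<0$.
- (M2) $tS'(A_k(t))\to r_k$, with equality for all $t>t_k$ if $r_k>0$.
- (M3) $tS'(at+A_k(t))\to0$ for every $a\ne0$.

Putting $a=u_j-u_k$ gives Conditions 2.3 and 2.4. Thus Theorem 2.1 contains his Theorems 3.2 and 4.1, for all the sigmoids and offsets that they allow. Because it involves only finitely many values of $a$, it also allows linear offsets, which (M1) excludes. ////

**Corollary 2.1. (Low Sensitivity).** Let $S$ be a sigmoid such that either

(a) $tS'(t)\to0$ as $|t|\to\infty$, or

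(b) $S$ is nondecreasing.

Then the offsets can be chosen so that $G$ contains $(c,\infty)^m$ for some $c$ and, as $w\to\infty$,
$$F_w(x_j)=y_j,\qquad F_w'(x_j)\to0,\qquad T_w(x_j)\to y_j,\qquad T_w'(x_j)\to0\qquad(0\le j\le m).$$
In case (a) one may take $L_k(x)=w_k(vx-b_k)$ with $b_k=\frac12(u_{k-1}+u_k)$.

Condition (a) is evident for the hyperbolic tangent, the normalized inverse tangent, and the error function. Case (a) alone therefore gives Martin's Corollary 3.1. In fact it covers every sigmoid that his conditions admit (Proposition A.1).

## 3. WEIGHT ASSIGNMENT AND PROOFS OF THE MAIN RESULTS

### 3.1. THE OUTPUT LAYER

**Proof of Theorem 2.1.** Put $h_k(x)=\frac12[S(L_k(x))-S(L_k(x_0))]$. For any list of targets $z=(z_0,\dots,z_m)\in(\mathbf R^\ell)^{m+1}$, define
$$N_{w,z}(x)=z_0+\sum_{k=1}^m(z_k-z_{k-1})\,h_k(x).$$
This is Expression 2.1 after an invertible linear change of the coefficients, and $T_w=N_{w,y}$ for $y=(y_0,\dots,y_m)$.

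By Condition 2.3, $h_k(x_j)$ tends to $1$ if $k\le j$ and to $0$ if $k>j$. Hence, for each fixed $z$,
$$N_{w,z}(x_j)\to z_0+\sum_{k=1}^j(z_k-z_{k-1})=z_j\qquad(w\to\infty).\tag{3.1}$$
By Condition 2.4,
$$N_{w,z}'(x_j)=\frac12\sum_{k=1}^m w_kS'(L_k(x_j))\,(z_k-z_{k-1})\,v\to D_j\qquad(w\to\infty,\ z\to y).\tag{3.2}$$
Taking $z=y$ proves both assertions about $T_w$.

Now let $E_w$ be the linear map $z\mapsto(N_{w,z}(x_0),\dots,N_{w,z}(x_m))$ of $(\mathbf R^\ell)^{m+1}$ into itself. Exact interpolation means $E_wz=y$, so $G=\{w\in X:\det E_w\neq0\}$. This set is open if the offsets are continuous. Limit 3.1 says that $E_w$ tends to the identity. Therefore $G$ contains some $(c,\infty)^m$, and $F_w=N_{w,z}$ with $z=E_w^{-1}y\to y$. Limit 3.2 now gives $F_w'(x_j)\to D_j$. ////

### 3.2. THE THRESHOLDS

**Proof of Corollary 2.1.** We verify Conditions 2.3 and 2.4 with $r_k=0$. Fix $k$, write $t=w_k>0$, and take $A_k(t)=t(u_k-b)$, so that
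$$L_k(x_j)=t(u_j-b).$$
Condition 2.3 holds as long as the threshold $b$, which may depend on $t$, stays in a fixed compact subset of $(u_{k-1},u_k)$.

In case (a), let $b$ be the midpoint of this interval. Each number $a=u_j-b$ is nonzero, so
$$tS'(ta)=a^{-1}\,(ta)S'(ta)\to0,$$
which is Condition 2.4.

In case (b), fix $p,q$ with $u_{k-1}<p<q<u_k$, and put $\varphi_t(b)=\sum_{j=0}^mS(t(u_j-b))$. No $u_j$ lies in $[p,q]$, so $\varphi_t(p)$ and $\varphi_t(q)$ have the same limit as $t\to\infty$. The mean value theorem supplies $b=b(t)\in(p,q)$ with
$$\sum_{j=0}^m tS'(t(u_j-b))=\frac{\varphi_t(p)-\varphi_t(q)}{q-p}\to0.$$
The terms on the left are nonnegative, so each tends to zero. ////

## 4. ERROR ESTIMATES AND AN EXAMPLE

Section 3 needed no numerical estimates, but they are useful for choosing $w$. Absolute values and inequalities for vectors and matrices are understood entry by entry.

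**Proposition 4.1.** Let $S$ be a sigmoid with $|S|\le1$, and fix $w\in X$.

(i) Suppose that $S(L_k(x_j))$ is within $\delta_1$ of $1$ whenever $j\ge k$, and within $\delta_1$ of $-1$ whenever $j<k$. Then
$$|T_w(x_j)-y_j|\le\frac32\,\delta_1\sum_{i=0}^m|y_i|\qquad(0\le j\le m).$$

(ii) Suppose that $|w_kS'(L_k(x_j))|\le\delta_2$ for all $j$ and $k$. Then
$$|T_w'(x_j)|\le\frac12\,\delta_2\sum_{k=1}^m|y_k-y_{k-1}|\,|v|\qquad(0\le j\le m).$$

**Proof.** Fix $j$. Put $e_k=h_k(x_j)-1$ for $1\le k\le j$, put $e_k=h_k(x_j)$ for $j<k\le m$, and put $e_0=e_{m+1}=0$. Under the hypothesis of (i), all these numbers lie in $[-\delta_1,\delta_1/2]$, an interval of length $\frac32\delta_1$. Part (i) now follows from
$$T_w(x_j)-y_j=\sum_{k=1}^me_k(y_k-y_{k-1})=\sum_{i=0}^m(e_i-e_{i+1})\,y_i .$$
Part (ii) is the triangle inequality applied to the sum in Limit 3.2 with $z=y$. ////

These are the bounds of Lemmas 4.1 and 4.2 of Reference 1, with the same constants. For odd $S$, the hypotheses of those lemmas imply ours, because $L_k(x_j)$ increases with $j$ when $w_k>0$.

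**Example 4.1.** Take $S=\tanh$ with midpoint thresholds, and put $g_k=u_k-u_{k-1}$. Then $|L_k(x_j)|\ge w_kg_k/2$. Since $1-\tanh|s|\le2e^{-2|s|}$ and $0<S'(s)\le4e^{-2|s|}$, part (i) and the sum in Limit 3.2 give
$$|T_w(x_j)-y_j|\le3\Big(\max_ke^{-w_kg_k}\Big)\sum_{i=0}^m|y_i|,$$
$$|T_w'(x_j)|\le2\sum_{k=1}^mw_ke^{-w_kg_k}\,|y_k-y_{k-1}|\,|v|.$$

Martin's Example 4.1a has the data $(0,0)$, $(1,1)$, $(1.1,-1)$, $(2,0)$, with $v=1$ and tolerance $10^{-3}$ for both the errors and the derivatives. For $w=(12,140,13)$ our two bounds are
$$6e^{-11.7}<10^{-4}\qquad\text{and}\qquad24e^{-12}+560e^{-14}+26e^{-11.7}<9\cdot10^{-4}.$$
Neither bound increases when a component of $w$ is raised further. For comparison, his algorithm gives $w=(13.57,230,13.57)$, and his Example 4.1b lowers the middle weight to $185$. ////

## APPENDIX

We first show that case (a) of Corollary 2.1 loses none of Martin's sigmoids.

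**Proposition A.1.** If a sigmoid $S$ admits a continuous offset $A$ satisfying (M1) and (M3), then $sS'(s)\to0$ as $|s|\to\infty$.

**Proof.** By (M1), for each $\varepsilon>0$ we eventually have $0<A(t)<\varepsilon t$. Fix $a=\pm1$ and put $s(t)=at+A(t)$. Then $s(t)/t\to a$, so (M3) gives $s(t)S'(s(t))\to0$. By continuity, the image under $s$ of any half-line $(c,\infty)$ in its domain contains a half-line extending to $+\infty$ if $a=1$, and to $-\infty$ if $a=-1$. The conclusion follows. ////

Case (b) thus includes sigmoids that Martin's conditions exclude. An example is one whose derivative is positive and continuous, has integral $2$, and has a narrow peak of height $1$ at every positive integer.

Finally, we show that Theorem 2.1 can be applied with any nonnegative numbers $r_k$, and that no growth condition has to be checked. The offsets constructed here need not be continuous.

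**Proposition A.2.** Let $S$ be a sigmoid with $S<1$ and $sS'(s)\to0$ as $|s|\to\infty$. For any $r_1,\dots,r_m\ge0$ there are offsets satisfying Conditions 2.3 and 2.4.

**Proof.** The conditions concern each $k$ separately, and Section 3.2 handles $r_k=0$. Let $r=r_k>0$. Since $S<1$ and $S(s)\to1$, there are arbitrarily large $p$ with $S'(p)>0$. Also $S'(s)\to0$ as $s\to\infty$. Derivatives have the intermediate value property, so for each such $p$ and each $t>r/S'(p)$, the equation $S'(s)=r/t$ has a solution greater than $p$. Its solutions are bounded above. For large $t$, let $A_k(t)$ be a solution within $1$ of their supremum. Then
$$A_k(t)\to\infty,\qquad tS'(A_k(t))=r,\qquad\frac{A_k(t)}t=\frac{A_k(t)S'(A_k(t))}r\to0.$$
The first two statements settle the case $j=k$. For $j\ne k$, put $a=u_j-u_k$ and $s=at+A_k(t)$. Then $s/t\to a\ne0$, which gives Condition 2.3, and $tS'(s)=(t/s)\,sS'(s)\to0$, which gives Condition 2.4. ////

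**Remark A.1.** Let $S$ be as in Proposition A.2, let $n=\ell=1$, and let $x_0<\dots<x_m$. With $v=1$, Theorem 2.1 gives exact interpolants whose limiting slope is $0$ at $x_0$ and is any prescribed nonnegative multiple of $y_k-y_{k-1}$ at each $x_k$ with $k\ge1$. With $v=-1$ the order of the data is reversed. The limiting slope is then $0$ at $x_m$ and is any prescribed nonnegative multiple of $y_{k+1}-y_k$ at each $x_k$ with $k<m$. These are the two cases of Theorem 3.3 of Reference 1. ////
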